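\documentclass[preprint,amsmath,amssymb,aip]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}

\begin{document}

\title{Time delay makes identical Kuramoto oscillators without self-coupling
controllable by one common input}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study which phase patterns a common input can produce in the time-delayed
Kuramoto model of $N$ identical oscillators, with sinusoidal phase sensitivity,
no self-coupling and a freely rotating initial history. Without delay, and also
in the three-body approximation of the delay, $N-3$ cross-ratios are conserved
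under every input. We prove that the delayed model itself has no such
obstruction. Suppose that the coupling strength $\epsilon$ is sufficiently
small, that its product with the delay $\tau$ is bounded, and that
$N>2\epsilon\tau e^{4\epsilon\tau}$. Then a bounded mean-field feedback
rearranges the phases by any prescribed orientation-preserving homeomorphism of
the circle, up to a common rotation and a prescribed error, and holds the
resulting pattern. The required smallness of $\epsilon$ is independent of $N$.
The control time is of order $N/(\epsilon^3\tau^2)$, which in general is optimal
for bounded inputs and large $N$. For unrestricted inputs, we determine exactly
the reachable set, at every time, of any network with a single delay in which
the total coupling into each oscillator is weaker than its natural frequency.
\end{abstract}

\maketitle

{\bf
Populations of oscillators often have to be controlled by one signal that all of
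them receive. For identical Kuramoto oscillators with a sinusoidal response,
such a signal acts on only three collective variables, however large the
population is. Transmission delays are usually regarded as a further difficulty.
Here we show that they can remove this limitation. When the oscillators receive
delayed signals from each other but not from themselves, and the coupling is
weak, a bounded feedback that measures only the mean field can slowly give the
population any shape compatible with the order of its phases.
}

\section{Introduction}

The control of synchronization is a basic problem for biological and engineered
oscillator networks~\cite{Kuramoto,PRK,Monga,Kiss}. Usually the oscillators
cannot be addressed one by one, so one must know which collective states a single
common input can produce. For identical, globally coupled Kuramoto oscillators
with sinusoidal phase sensitivity, very few can be produced. As shown by Watanabe
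and Strogatz~\cite{WS} and explained by Marvel, Mirollo and Strogatz~\cite{MMS},
all phases evolve by the same M\"obius transformation. Their $N-3$ independent
cross-ratios are therefore conserved under any input.

Time delays in the interactions change the collective dynamics
considerably~\cite{YS}, and recent studies have described their effect by
delay-free models with higher-order corrections~\cite{deWolff,Fujii25,Smirnov}.
Fujii, Moriam\'e, Lucas, Nakao and Carletti~\cite{Fujii26} applied this idea to
control. They replaced the delay by three-body interactions, neglecting terms of
order $\epsilon^3\tau^2$, and used the Ott--Antonsen ansatz~\cite{OA} and
averaging to obtain one equation for the degree of synchronization. From it they
designed feedback laws that set this quantity to a desired value, and tested them
numerically. Their work raises the question of how much of the delayed system can
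be controlled beyond this one number.

Several earlier results bear on the question. Li, Dasanayake and Ruths~\cite{LDR}
proved that uncoupled sinusoidal oscillators with distinct frequencies are
controllable by one input. Agrachev and Sarychev~\cite{AS} controlled ensembles
of identical systems under a bracket-generating condition, which fails for
M\"obius dynamics. Perturbations of Watanabe--Strogatz integrability were studied
in Refs.~\onlinecite{Vlasov,Ronge}, and Thibeault et al.~\cite{Thibeault}
identified the network motifs that conserve cross-ratios without delay. To our
knowledge, the controllability of the time-delayed Kuramoto model has not been
determined.

In this work, we answer the question for the model of Ref.~\onlinecite{Fujii26},
at finite $N$ and without any ansatz, starting from freely rotating histories.
The three-body approximation conserves all cross-ratios, but the delayed model
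does not, because no oscillator receives its own delayed signal. For weak
coupling, bounded $\epsilon\tau$ and $N$ above an explicit threshold, we use this
to construct a bounded mean-field feedback that approximately realizes and holds
any order-preserving rearrangement of the phases (Theorem~\ref{thm:weak}). We
also show that, above a similar threshold, no bounded input can change the order
of the phases, or change their cross-ratios on a shorter time scale
(Theorem~\ref{thm:speed}). For unrestricted inputs we find the exact reachable
sets of general networks whose coupling is weaker than their natural frequencies
(Theorem~\ref{thm:net}). In particular, the globally coupled model can then be
steered from distinct phases to any phases in any positive time.

Section~\ref{sec:model} introduces the model and states the first two theorems.
We derive the dynamics of the cross-ratios in Sec.~\ref{sec:ave} and construct
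the feedback in Sec.~\ref{sec:feedback}. Section~\ref{sec:net} treats general
networks, and Sec.~\ref{sec:conc} discusses the scope of the results. Two lemmas
are proved in the Appendices.

\section{Time-delayed Kuramoto model and constants of motion}
\label{sec:model}

Following Ref.~\onlinecite{Fujii26}, we take $N\ge2$ oscillators obeying
\begin{equation}
\dot\theta_j(t)=\omega_0+\frac{\epsilon}{N}\sum_{k\ne j}
\sin\bigl(\theta_k(t-\tau)-\theta_j(t)\bigr)+\epsilon u(t)\sin\theta_j(t),
\qquad t\ge0,
\label{eq:model}
\end{equation}
where $\omega_0,\epsilon,\tau>0$ and the real input $u$ is piecewise continuous.
Throughout the paper, the oscillators rotate freely before $t=0$:
\begin{equation}
\theta_j(t)=\varphi_j+\omega_0t,\qquad t\le0 .
\label{eq:history}
\end{equation}
We write $z=N^{-1}\sum_je^{i\theta_j}$ for the order parameter, $R=|z|$ for its
modulus, and $\kappa=\epsilon\tau$.

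Let $G\cong PSL_2(\mathbb R)$ be the group of M\"obius transformations of the
circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, generated by the vector fields $1$,
$\sin\theta$ and $\cos\theta$. It preserves the logarithmic cross-ratio of any
four distinct phases,
\begin{equation}
\ell=\log\frac{S_{12}S_{34}}{S_{13}S_{24}},\qquad
S_{jk}=\Bigl|\sin\frac{\theta_j-\theta_k}{2}\Bigr| .
\label{eq:cross}
\end{equation}
Hence all cross-ratios are constants of motion of any system of the form
\begin{equation}
\dot\theta_j=\tilde\omega+\Im\bigl(H(t)e^{-i\theta_j}\bigr)
\label{eq:WS}
\end{equation}
in which $\tilde\omega$ and $H$ do not depend on $j$~\cite{WS,MMS}.

Equation~\eqref{eq:model} has this form when $\tau=0$. So does its higher-order
approximation~\cite{Fujii25,Fujii26},
\begin{align}
\dot\theta_j={}&\omega_0+\frac{\epsilon}{N}\sum_{k\ne j}
\sin(\theta_k-\theta_j-\omega_0\tau)+\epsilon u\sin\theta_j\notag\\
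&+\frac{\epsilon^2\tau}{2N^2}\sum_{k\ne j}\sum_{l\ne k}
\bigl\{\sin(2\theta_k-\theta_l-\theta_j)
-\sin(\theta_l-\theta_j-2\omega_0\tau)\bigr\}.
\label{eq:HO}
\end{align}
Indeed, this is clear if the terms $k=j$ are added. These terms are a constant
and a multiple of
$\sum_{l\ne j}\{\sin(\theta_l-\theta_j)+\sin(\theta_l-\theta_j-2\omega_0\tau)\}$,
which again has the form~\eqref{eq:WS}. Thus every trajectory of
Eq.~\eqref{eq:HO} stays in a set of dimension at most three that is fixed by the
initial phases. The delayed model behaves differently.

\begin{theorem}\label{thm:weak}
Fix $\omega_0,\kappa_0>0$, an accuracy $0<\eta\le1$, and an
orientation-preserving homeomorphism $h$ of the circle. There are
$\epsilon_0,C>0$, depending only on these data, with the following property. If
\begin{equation}
\epsilon\le\epsilon_0,\qquad 0<\kappa\le\kappa_0,\qquad N>2\kappa e^{4\kappa},
\label{eq:regime}
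\end{equation}
then there is a feedback law that measures only past values of $z$, does not
depend on the initial phases, and satisfies $|u(t)|\le2R(t-\tau)+\eta$, under
which every solution of Eqs.~\eqref{eq:model} and \eqref{eq:history} satisfies
\begin{equation}
\min_{\chi\in\mathbb T}\,\max_{j}\,
\operatorname{dist}\bigl(\theta_j(t),\,h(\varphi_j)+\chi\bigr)\le\eta
\label{eq:goal}
\end{equation}
for all $t\ge CN/(\epsilon^3\tau^2)$.
\end{theorem}

The delay may be arbitrarily short. The last condition in Eq.~\eqref{eq:regime}
holds for every $N\ge2$ if $\kappa\le0.29$, and for $N\ge21$ if $\kappa\le0.68$.
Any two patterns of distinct phases with the same cyclic order are related by
some $h$. So are any two phase distributions with positive densities, and here it
matters that $\epsilon_0$ is independent of $N$. A large population can thus be
given a prescribed distribution, and not only a prescribed value of $R$.

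\begin{theorem}\label{thm:speed}
Let $|u|\le U$, $\kappa\le\kappa_0$ and $N>2\kappa e^{2(1+U)\kappa}$. Then
oscillators with distinct initial phases never meet, and the logarithmic
cross-ratio of any four of them satisfies
\begin{equation}
|\dot\ell|\le C'\,\frac{\epsilon^3\tau^2}{N},
\end{equation}
where $C'$ depends only on $U$ and $\kappa_0$.
\end{theorem}

If $h\notin G$, then $h$ changes the cross-ratio of some four points. Suppose
that these are among the initial phases and that $\eta$ is small. Under the
assumptions of Theorem~\ref{thm:speed}, Eq.~\eqref{eq:goal} then cannot hold
before a time of order $N/(\epsilon^3\tau^2)$. In this sense both the control
time and the preservation of the cyclic order in Theorem~\ref{thm:weak} are
optimal.

\section{Averaged dynamics of the cross-ratios}
\label{sec:ave}

\subsection{Reduction to a single forced oscillator}

Put $\delta=\epsilon/N$. The assumptions of either theorem imply
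$\delta\tau<1/2$. Adding and subtracting the term $k=j$ in Eq.~\eqref{eq:model}
shows that every oscillator solves the same scalar equation,
\begin{equation}
\dot\theta(t)=\omega_0+\delta\sin\bigl(\theta(t)-\theta(t-\tau)\bigr)
+\Im\bigl(W(t)e^{-i\theta(t)}\bigr),\qquad
W(t)=\epsilon\bigl(z(t-\tau)-u(t)\bigr).
\label{eq:scalar}
\end{equation}
We call any solution of Eq.~\eqref{eq:scalar} with a freely rotating history a
\emph{tracer}. The $N$ oscillators are tracers, and a controller that knows $z$
can simulate further tracers, which do not contribute to $z$.

Let $\Omega$ be the unique solution of $\Omega=\omega_0+\delta\sin\Omega\tau$,
and put $\beta=\Omega\tau$ and $b=\delta\cos\beta$. In the variable
$\xi=\theta-\Omega t$, Eq.~\eqref{eq:scalar} becomes
\begin{equation}
\dot\xi=f(y)+\Im\bigl(We^{-i\Omega t}e^{-i\xi}\bigr),\qquad
y(t)=\xi(t)-\xi(t-\tau),
\label{eq:xi}
\end{equation}
where
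\begin{equation}
f(y)=\delta\{\sin(\beta+y)-\sin\beta\}
=by-\frac{\delta\sin\beta}{2}y^2+\OO(\delta|y|^3),\qquad |f'|\le\delta .
\label{eq:f}
\end{equation}
If $W=\OO(\epsilon)$, then $\dot\xi=\OO(\epsilon)$ and $y=\OO(\kappa)$ at all
times, including $t<0$.

\subsection{Bounded inputs}

\begin{lemma}\label{lem:order}
Let $|W|\le K\epsilon$ and $N>2\kappa e^{2K\kappa}$. For two tracers with
distinct initial phases, put $\Delta=\xi_1-\xi_2$ and $S=|\sin(\Delta/2)|$. Then,
at all times, $S>0$, $|\dot\Delta|\le4K\epsilon S$ and
$|\dot S|\le2K\epsilon S$.
\end{lemma}

\begin{proof}
While $S>0$, the function $r(t)=\delta|\Delta(t)-\Delta(t-\tau)|/S(t)$ is
continuous. It vanishes for $t\le0$, where $\Delta$ is constant.
Equation~\eqref{eq:xi} gives $|\dot\Delta|\le(2K\epsilon+r)S$. As long as
$r\le2K\epsilon$, the two stated inequalities follow, so $S$ cannot reach zero,
and
$r\le\delta\tau\cdot4K\epsilon e^{2K\kappa}<2K\epsilon$.
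By continuity, $r$ never reaches $2K\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
Lemma~\ref{lem:order} applies with $K=1+U$ and gives the first assertion. For
$L=\log S$ we have $\dot L=\frac12\cot(\Delta/2)\dot\Delta$, that is,
\[
\dot L=-\tfrac12\Re\bigl[We^{-i\Omega t}(e^{-i\xi_1}+e^{-i\xi_2})\bigr]
+\tfrac12\cot(\Delta/2)\,\{f(y_1)-f(y_2)\}.
\]
By the lemma, $S$ changes by a bounded factor on $[t-\tau,t]$, and
$y_1-y_2=\Delta(t)-\Delta(t-\tau)=\OO(\kappa S)$. Since
$d^2L/d\Delta^2=-1/(4S^2)$, Taylor's formula gives
\[
L(t)-L(t-\tau)=\tfrac12\cot(\Delta/2)\,(y_1-y_2)+\OO(\kappa^2).
\]
Moreover, $f(y_1)-f(y_2)=(b+\OO(\delta\kappa))(y_1-y_2)$. The second term of
$\dot L$ is therefore $b\{L(t)-L(t-\tau)\}+\OO(\delta\kappa^2)$. The first term
cancels in the combination~\eqref{eq:cross}, so
\[
\dot\ell(t)=b\{\ell(t)-\ell(t-\tau)\}+\OO(\delta\kappa^2).
\]
As $\ell$ is constant for $t\le0$ and $|b|\tau<1/2$, we obtain
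$\sup_{[0,t]}|\dot\ell|\le\frac12\sup_{[0,t]}|\dot\ell|+\OO(\delta\kappa^2)$.
Finally, $\delta\kappa^2=\epsilon^3\tau^2/N$.
\end{proof}

\subsection{Slowly modulated inputs}

We now work in the regime~\eqref{eq:regime} and compute the drift of the
cross-ratios. Let $\gamma>0$ be a small number, to be fixed last, and put
\begin{equation}
\epsilon_0=\gamma^2,\qquad
\lambda=\min\Bigl(\frac{\eta\epsilon}{3},\frac{\gamma}{\tau}\Bigr),\qquad
\mu=\lambda\tau\le\gamma .
\label{eq:scales}
\end{equation}
Until the end of Sec.~\ref{sec:feedback}, and in Appendix~\ref{app:ave}, the
constants in $\OO(\cdot)$ are independent of $\gamma$, $\epsilon$, $\tau$, $N$,
time and the initial phases.

We use the slow time $T=\lambda t$ and inputs of the form
\begin{equation}
u(t)=2\Re z(t-\tau)-\frac{2(1-b\tau)\lambda}{\epsilon}
\Re\bigl(A(\lambda t)e^{i\Omega t}\bigr).
\label{eq:input}
\end{equation}
The complex envelope $A(T)$ vanishes for $T\le1$, satisfies $|A|\le1$, and has
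Lipschitz constant at most $2$. Since $1/2<1-b\tau<3/2$, we have
$|u|\le2R(t-\tau)+\eta$ and $|W|\le2\epsilon$. In particular,
Lemma~\ref{lem:order} applies with $K=2$. The estimates below are uniform in $A$.

We shall repeatedly discard oscillating terms. For small $\gamma$ we have
$\Omega\ge\omega_0/2$. If $F=\OO(F_0)$ and $\dot F=\OO(\epsilon F_0)$ on
$[t_1,t_2]$, integration by parts gives
\begin{equation}
\int_{t_1}^{t_2}F(t)e^{-im\Omega t}\,dt
=\OO\bigl(F_0\{1+\epsilon(t_2-t_1)\}\bigr),\qquad m=2,4 .
\label{eq:osc}
\end{equation}
The following lemma is proved in Appendix~\ref{app:ave}.

\begin{lemma}\label{lem:ave}
For small $\gamma$, the tracers have the following properties under the
input~\eqref{eq:input}.

(i) Their phase differences change by $\OO(\gamma)$ during $0\le T\le1$.

(ii) For $T\ge1$ and $0\le s\le\tau$, we have $\xi(t)-\xi(t-s)=\OO(\mu)$ and
\begin{equation}
y=\Im(Ye^{-i\xi})+\OO(\gamma\mu),\qquad
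Y=\mu A(\lambda t)+\tilde B(t)e^{-2i\Omega t}.
\label{eq:y}
\end{equation}
Here $\tilde B$ is the same for all tracers, $\tilde B=\OO(\mu)$, and
$d\tilde B/dt=\OO(\epsilon\mu)$.

(iii) On every interval $T_0\le T\le T_0+2$ with $T_0\ge1$, a tracer stays within
$\OO(\gamma)$ of the solution of
\begin{equation}
d\hat\xi/dT=\Im\bigl(A(T)e^{-i\hat\xi}\bigr)
\label{eq:avflow}
\end{equation}
that agrees with it at $T_0$.
\end{lemma}

Equation~\eqref{eq:avflow} is a M\"obius flow, and the drift of the cross-ratios
may be far smaller than the error in (iii). It can nevertheless be computed,
because the terms linear in $y$ cancel exactly in a suitable variable. Let
$\xi=(\xi_1,\dots,\xi_n)$ now denote $n$ distinct tracers, let $\ell(\xi)$ be a
vector of their logarithmic cross-ratios, and define
\begin{equation}
J(t)=\ell(\xi(t))-b\int_{t-\tau}^t\ell(\xi(s))\,ds .
\label{eq:J}
\end{equation}
Scalar functions and products of vectors are understood componentwise.

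\begin{lemma}\label{lem:drift}
Suppose that the solution $\hat\xi$ in Lemma~\ref{lem:ave}(iii) stays in a fixed
compact set of configurations with distinct phases. For small $\gamma$, we have
$J=(1-b\tau)\ell+\OO(\gamma)$ on $[T_0,T_0+2]$, and the increment of $J$ over
this interval is
\begin{equation}
\vartheta\left\{\int_{T_0}^{T_0+2}d\ell(\hat\xi)
\bigl[\Im(e^{i\beta}A^2e^{-2i\hat\xi})\bigr]\,dT+\OO(\gamma)\right\},
\qquad \vartheta=\frac{\delta\mu^2}{4\lambda}.
\label{eq:drift}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ave}, $\xi$ stays in a slightly larger compact set of the same
kind during this interval and the preceding delay. The first assertion follows
from part (ii) of that lemma. The forcing in Eq.~\eqref{eq:xi} is a M\"obius
vector field and is annihilated by $d\ell$. Hence, exactly,
\[
\dot J=d\ell(\xi)[f(y)]-b\{\ell(\xi)-\ell(\xi-y)\}.
\]
Expanding in $y=\OO(\mu)$ with Eq.~\eqref{eq:f}, we find
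\[
\dot J=\frac{\delta}{2}\bigl\{\cos\beta\;d^2\ell[y,y]
-\sin\beta\;d\ell[y^2]\bigr\}+\OO(\delta\mu^3).
\]
By Eq.~\eqref{eq:y}, we may replace $y$ by $v(\xi)=\Im(Ye^{-i\xi})$ with an error
$\OO(\delta\gamma\mu^2)$. For fixed $Y$, the identity $d\ell(\xi)[v(\xi)]=0$
holds for all $\xi$. Differentiating it along $v$ gives
$d^2\ell[v,v]=-d\ell[vv']$. With $Z=Y^2e^{-2i\xi}$, we have
$v^2=(|Y|^2-\Re Z)/2$ and $vv'=-\Im Z/2$. Since $d\ell$ annihilates constants,
\begin{equation}
\dot J=\frac{\delta}{4}\,d\ell(\xi)
\bigl[\Im(e^{i\beta}Y^2e^{-2i\xi})\bigr]+\OO(\delta\gamma\mu^2).
\label{eq:Jdot}
\end{equation}
We integrate over a time $2/\lambda$. By Eq.~\eqref{eq:osc}, the terms of $Y^2$
that contain $\tilde B$ contribute
$\OO(\delta\mu^2\epsilon/\lambda)=\OO(\epsilon\vartheta)$. In the remaining term,
replacing $\xi$ by $\hat\xi$ costs $\OO(\gamma\vartheta)$.
\end{proof}

Equation~\eqref{eq:Jdot} shows that the delay gives the oscillators an effective
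response in the second harmonic. The lag $\beta$ enters only as a phase, so this
response is present for every value of $\omega_0\tau$.

\section{Feedback control}
\label{sec:feedback}

The controller simulates $n$ tracers with initial phases $\alpha_k=2\pi k/n$. We
fix $n\ge4$ so that the arcs between consecutive points $h(\alpha_k)$ have length
at most $\eta/2$. Note that $n$ does not depend on $N$.

For configurations with this cyclic order, the numbers
$x_k=-\cot((\xi_k-\xi_n)/2)$ satisfy $x_1<\dots<x_{n-1}$. We put
\begin{equation}
q=\bigl(x_1,\ \log(x_2-x_1)\bigr),\qquad
\ell_k=\log\frac{x_{k+2}-x_{k+1}}{x_{k+1}-x_k},\quad k=1,\dots,n-3 .
\end{equation}
Then $(q,\ell)\in\mathbb R^2\times\mathbb R^{n-3}$ are global coordinates on
these configurations modulo a common rotation. Each $\ell_k$ is a logarithmic
cross-ratio of $\xi_k,\xi_{k+1},\xi_{k+2},\xi_n$. Let $(q^0,\ell^0)$ and
$(q^*,\ell^*)$ be the coordinates of $(\alpha_k)$ and $(h(\alpha_k))$, and define
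the compact set
\[
\mathcal K=\bigl\{\xi:\ |q-q^*|\le|q^0-q^*|+1,\quad
|\ell-\ell^*|\le|\ell^0-\ell^*|+1\bigr\}.
\]
We build the envelope from two kinds of pieces, each lasting one unit of slow
time and vanishing at both ends.

\subsection{Pulses}

A \emph{pulse} in the direction $\psi\in\mathbb T$ is the envelope
\begin{equation}
A(T)=-\rho'(T)e^{i\psi},\qquad \rho(T)=\frac{\eta}{10}\sin^2\pi T,\qquad
0\le T\le1 .
\end{equation}
The solution of Eq.~\eqref{eq:avflow} starting at $\xi$ is
$\hat\xi=\psi+g_{\rho(T)}(\xi-\psi)$, where $g_\rho$ is the flow of the vector
field $\sin x$. Each phase moves by at most $\eta/10$ and returns to its starting
point. Let $\Phi(\xi,\psi,\beta)\in\mathbb R^{n-3}$ be the contribution of the
pulse to the integral in Eq.~\eqref{eq:drift}.

\begin{lemma}\label{lem:span}
There is $c>0$ such that, for all $\xi\in\mathcal K$, all $\beta$ and all unit
vectors $\mathbf e\in\mathbb R^{n-3}$, some $\psi$ satisfies
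$\mathbf e\cdot\Phi(\xi,\psi,\beta)\ge c$.
\end{lemma}

\begin{proof}
With $w=e^{ix}$ and $r=\tanh(\rho/2)$, we have
$e^{ig_\rho(x)}=(w-r)/(1-rw)$. Therefore
\[
\frac{e^{2ig_\rho(x)}}{g_\rho'(x)}=\frac{(w-r)^3}{(1-r^2)\,w\,(1-rw)}
=(1-r^2)^2\sum_{m\ge2}r^{m-2}w^m+(\text{terms in }w^{-1},1,w).
\]
The invariance of $\ell$ gives
$d\ell(\hat\xi)[V]=d\ell(\xi)[V/g_\rho'(\xi-\psi)]$ for every vector $V$, and
$d\ell$ annihilates the harmonics $0$ and $\pm1$. It follows that
\[
\Phi=-\Im\sum_{m\ge2}c_m\,e^{-i\beta-im\psi}\,d\ell(\xi)[e^{im\xi}],\qquad
c_m=\int_0^1\rho'^2(1-r^2)^2r^{m-2}\,dT>0 .
\]
Since $\ell$ is a submersion, $\mathbf e\cdot d\ell(\xi)$ is a nonzero covector
$(e_1,\dots,e_n)$. The sums $\sum_ke_ke^{im\xi_k}$ cannot vanish for all
$m=2,\dots,n+1$, by the Vandermonde determinant. Thus $\mathbf e\cdot\Phi$, as a
function of $\psi$, has mean zero and is not identically zero, so its maximum is
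positive. This maximum is continuous in $(\xi,\beta\bmod2\pi,\mathbf e)$, which
ranges over a compact set.
\end{proof}

\subsection{Corrections}

A \emph{correction} is the envelope $A(T)=2p\sin^2\pi T$ with $p\in\mathbb C$ and
$|p|\le1/4$. In Eq.~\eqref{eq:avflow} it produces the time-one flow of
$\Im(pe^{-i\xi})$. The coordinate $q$ describes $(\xi_1,\xi_2,\xi_n)$ modulo
rotation, and the values of $1$, $\sin$ and $\cos$ at three distinct points span
$\mathbb R^3$. The map from $p$ to the resulting change of $q$ therefore has an
invertible derivative at $p=0$.

By compactness, for all small $\sigma>0$, any change of $q$ of size
$\sigma'\le\sigma$ can be obtained from any $\xi\in\mathcal K$ with
$|p|=\OO(\sigma')$. The contribution of this correction to the integral in
Eq.~\eqref{eq:drift} is $\OO(\sigma^2)$. We fix $\sigma$ so small that this
contribution has norm at most $c/4$.

\subsection{Proof of Theorem~\ref{thm:weak}}

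Put $J^*=(1-b\tau)\ell^*$. At each of the times $T_0=1,3,5,\dots$, the controller
reads $\xi$ and $J$ from its tracers and starts a cycle of two steps.
\begin{enumerate}
\item It applies the pulse given by Lemma~\ref{lem:span} for a unit vector
$\mathbf e$ with $J^*-J=|J^*-J|\,\mathbf e$.
\item It applies the correction that, in Eq.~\eqref{eq:avflow}, moves $q$
straight toward $q^*$ by the distance $\min(\sigma,|q-q^*|)$.
\end{enumerate}
The resulting envelope satisfies the conditions stated after
Eq.~\eqref{eq:input}. The only measured quantity in this law is $z(t-\tau)$.

Suppose that a cycle starts in $\mathcal K$. Then $\hat\xi$ stays in a fixed
compact set of configurations with distinct phases, and Lemma~\ref{lem:drift}
applies. For small $\gamma$, the increment of $J$ is $\vartheta V$, where
$\mathbf e\cdot V\ge c/2$ and $|V|\le C_1$ for a constant $C_1$. Write
$D_J=|J-J^*|$ and $D_q=|q-q^*|$, and use a superscript $+$ for values at the end
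of the cycle. Then
\[
(D_J^+)^2\le D_J^2-c\vartheta D_J+C_1^2\vartheta^2 .
\]
If $D_J\ge2C_1^2\vartheta/c$, this gives $D_J^+\le D_J-c\vartheta/4$. Otherwise
$D_J^+=\OO(\vartheta)$, and $\vartheta=\delta\tau\mu/4\le\gamma$. Using
Lemma~\ref{lem:ave}(iii) for $q$, we obtain for small $\gamma$
\begin{equation}
D_J^+\le\max\bigl(D_J-c\vartheta/4,\ C_2\gamma\bigr),\qquad
D_q^+\le\max\bigl(D_q-\sigma/2,\ C_2\gamma\bigr),
\label{eq:descent}
\end{equation}
with a constant $C_2$.

By Lemma~\ref{lem:ave}(i), the first cycle starts within $\OO(\gamma)$ of
$(q^0,\ell^0)$. Equation~\eqref{eq:descent} and $J=(1-b\tau)\ell+\OO(\gamma)$
show inductively that every cycle starts with
\[
|q-q^*|\le|q^0-q^*|+\OO(\gamma),\qquad
|\ell-\ell^*|\le|\ell^0-\ell^*|+\OO(\gamma),
\]
where the constants do not depend on the cycle. For small $\gamma$, every cycle
therefore starts in $\mathcal K$.

After $\OO(1/\vartheta)$ cycles, $D_J$ and $D_q$ are at most $C_2\gamma$ at the
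start of every further cycle. During such a cycle, the pulse moves each phase by
at most $\eta/10+\OO(\gamma)$, and the correction moves it by $\OO(\gamma)$. We
now fix $\gamma$ so small that all preceding requirements hold and that, from
then on,
\[
|\xi_k(t)-h(\alpha_k)-\chi(t)|\le\eta/4
\]
for all $k$ and some common $\chi(t)$. Here the phases and $h$ are lifted
increasingly to $\mathbb R$.

By Lemma~\ref{lem:order}, an oscillator that starts between two consecutive
tracers remains between them. Its target $h(\varphi_j)$ lies between their
targets, which are at most $\eta/2$ apart. This proves Eq.~\eqref{eq:goal}.
Finally, the elapsed time is
$\OO(1/(\vartheta\lambda))=\OO(1/(\delta\mu^2))$. Since
$\mu\ge\kappa\min(\eta/3,\gamma/\kappa_0)$, it is at most
$C/(\delta\kappa^2)=CN/(\epsilon^3\tau^2)$. \qed

\section{Reachable sets of general networks}
\label{sec:net}

We now drop the bound on the input and consider an arbitrary network,
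\begin{equation}
\dot\theta_j=\omega_j+\Im\bigl(H_j(t)e^{-i\theta_j}\bigr)
+\epsilon u(t)\sin\theta_j,\qquad
H_j(t)=\sum_{k=1}^Na_{jk}e^{i\theta_k(t-\tau)},
\label{eq:net}
\end{equation}
with $\theta_j(t)=\varphi_j+\omega_jt$ for $t\le0$. The weights are real, may
have either sign, and may include self-coupling. We assume that the coupling
cannot stop the rotation:
\begin{equation}
\sum_k|a_{jk}|<\omega_j\qquad\text{for all }j .
\label{eq:weak}
\end{equation}
The notation of this section and Appendix~\ref{app:lie} is independent of
Secs.~\ref{sec:ave} and \ref{sec:feedback}.

We define equivalence relations $\sim_1,\sim_2,\dots$ on the oscillators. Write
$j\sim_1l$ if $\omega_j=\omega_l$ and $H_j=H_l$ on $[0,\tau]$, where these fields
are determined by the history. Given $\sim_m$, an \emph{$m$-cluster} is a maximal
set of $\sim_m$-equivalent oscillators with the same initial phase. Write
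$j\sim_{m+1}l$ if
\begin{equation}
\omega_j=\omega_l\quad\text{and}\quad
\sum_{k\in\mathcal C}a_{jk}=\sum_{k\in\mathcal C}a_{lk}
\quad\text{for every $m$-cluster }\mathcal C .
\label{eq:refine}
\end{equation}
This is the color refinement that leads to balanced partitions~\cite{GS}. Members
of a $1$-cluster share their history, so $\sim_2$ refines $\sim_1$. By induction,
$\sim_{m+1}$ refines $\sim_m$.

\begin{theorem}\label{thm:net}
Assume Eq.~\eqref{eq:weak}, and let $(m-1)\tau<t_f\le m\tau$ with $m\ge1$. The
set of configurations $\theta(t_f)$ that piecewise continuous inputs can produce
is exactly
\begin{equation}
\bigl\{(g_1(\varphi_1),\dots,g_N(\varphi_N)):\ g_j\in G,\ \
g_j=g_l\text{ whenever }j\sim_ml\bigr\}.
\label{eq:reach}
\end{equation}
\end{theorem}

We first show that nothing else is reachable. We claim that $j\sim_ml$ implies
$H_j=H_l$ on $[0,m\tau]$ for every input. For $m=1$ this is the definition. If it
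holds for $m$, the members of each $m$-cluster coincide up to time $m\tau$, and
Eq.~\eqref{eq:refine} gives the claim for $m+1$. Equivalent oscillators therefore
evolve by the same M\"obius transformation up to time $m\tau$.

For the converse, we use the fact that the input cannot affect the fields $H_j$
within a time shorter than $\tau$. On such an interval, the network is an
ensemble of uncoupled oscillators in prescribed fields. Where $H_j$ is
continuously differentiable, put
\begin{equation}
s_j=\Im H_j,\quad c_j=\sqrt{\frac{\omega_j+s_j}{\omega_j-s_j}},\quad
\nu_j=\sqrt{\omega_j^2-s_j^2},\quad
\zeta_j=-\Re H_j-\frac{d}{dt}\log c_j .
\label{eq:gauge}
\end{equation}
The variable $x=\tan(\theta_j/2)$ obeys
$\dot x=\frac12(\omega_j+s_j)+(\epsilon u-\Re H_j)x+\frac12(\omega_j-s_j)x^2$.
The M\"obius change of variable $x=c_j\tan(\tilde\theta_j/2)$ turns this into
\begin{equation}
d\tilde\theta_j/dt=\nu_j(t)+\bigl(\epsilon u(t)+\zeta_j(t)\bigr)
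\sin\tilde\theta_j .
\label{eq:frozen}
\end{equation}

\begin{lemma}\label{lem:lie}
Consider $n$ equations~\eqref{eq:frozen} with continuous $\nu_j>0$ and $\zeta_j$
on $[t_*,t_f]$. If the pairs $(\nu_j(t_*),\zeta_j(t_*))$ are distinct, then every
element of $G^n$ is their flow map from $t_*$ to $t_f$ for some piecewise
constant input.
\end{lemma}

The lemma is proved in Appendix~\ref{app:lie}. We apply it to one representative
of each $\sim_m$-class. It remains to choose $t_*\in((m-1)\tau,t_f)$ and the
input before $t_*$ so that the fields are continuously differentiable on
$[t_*,t_f]$ and inequivalent oscillators have distinct pairs $(\nu_j,\zeta_j)$ at
$t_*$.

\subsection{Case I: $t_f\le\tau$}

Here $H_j(t)=\sum_ka_{jk}e^{i\varphi_k+i\omega_k(t-\tau)}$ is a finite sum of
exponentials with positive frequencies. By Eq.~\eqref{eq:weak}, $\nu_j$ and
$\zeta_j$ extend analytically to $\mathbb R$. It suffices to show that
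$\nu_j\equiv\nu_l$ and $\zeta_j\equiv\zeta_l$ imply $j\sim_1l$, since all but
finitely many $t_*\in(0,t_f)$ will then do.

The first identity reads $(s_j-s_l)(s_j+s_l)\equiv\omega_j^2-\omega_l^2$. Both
factors are real exponential sums without constant term. If both were nonzero,
the largest frequency of their product would be positive. Hence
$\omega_j=\omega_l$ and $s_j\equiv\pm s_l$, which gives $H_j\equiv\pm H_l$.

In the case of the minus sign we have $\zeta_j=-\zeta_l$, so $\zeta_j\equiv0$,
that is,
\[
\omega_j\dot s_j+(\omega_j^2-s_j^2)\Re H_j\equiv0 .
\]
Unless $H_j\equiv0$, the term $s_j^2\Re H_j$ contains three times the largest
frequency of $H_j$, and no other term does. Thus $H_j\equiv H_l$ in both cases.

\subsection{Case II: $t_f>\tau$}

Assume the theorem for $m-1$, and take any $t_*\in((m-1)\tau,t_f)$. A M\"obius
transformation can map any finite set into any arc. Hence there are distinct
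numbers $x_{\mathcal C}>0$, one for each $(m-1)$-cluster, such that for every
$\Lambda>0$ the configuration
\[
\tan(\theta_k/2)=\Lambda x_{\mathcal C},\qquad k\in\mathcal C,
\]
is reachable at time $t_*-\tau$. We steer to it and then apply a constant input
$\epsilon u=v$ on $[t_*-\tau,t_*]$. The fields are continuously differentiable on
$[t_*,t_f]$, and
\begin{equation}
s_j(t_*)=\sum_{\mathcal C}\Bigl(\sum_{k\in\mathcal C}a_{jk}\Bigr)
\frac{2\Lambda x_{\mathcal C}}{1+\Lambda^2x_{\mathcal C}^2}.
\label{eq:sj}
\end{equation}
Thus $\nu_j(t_*)$ and $c_j(t_*)$ are analytic functions of $\Lambda$. At time
$t_*-\tau$, the input contributes
$v\sin\theta_k=v\Lambda\partial_\Lambda\theta_k$ to $\dot\theta_k$. Therefore
\[
\zeta_j(t_*)=-v\Lambda\partial_\Lambda\log c_j+(\text{terms independent of }v).
\]

Suppose that both $\nu_j-\nu_l$ and $\partial_\Lambda\log(c_j/c_l)$ vanish for
all $\Lambda$. Letting $\Lambda\to0$ gives $\omega_j=\omega_l$ and
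$c_j\equiv c_l$, so $s_j\equiv s_l$. The rational functions in Eq.~\eqref{eq:sj}
have distinct poles and are linearly independent, so $j\sim_ml$.

We can therefore choose $\Lambda$ so that one of the two quantities is nonzero
for each inequivalent pair. For all but finitely many $v$, the pairs
$(\nu_j,\zeta_j)$ of inequivalent oscillators are then distinct at $t_*$. This
completes the proof of Theorem~\ref{thm:net}. \qed

\subsection{Consequences}

\begin{corollary}
(a) In Eq.~\eqref{eq:model} with $\epsilon\le\omega_0$ and any $\tau>0$, every
point of $\mathbb T^N$ is reachable from distinct initial phases at every time
$t_f>0$.

(b) Assume Eq.~\eqref{eq:weak}, distinct initial phases and $t_f>\tau$. All of
$\mathbb T^N$ is reachable if and only if no two oscillators have both the same
frequency and the same row of weights.

(c) Assume Eq.~\eqref{eq:weak} for identical, initially synchronized oscillators
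on a graph with equal nonzero edge weights. All of $\mathbb T^N$ is reachable at
time $t_f$ if and only if $\lceil t_f/\tau\rceil$ rounds of color refinement
distinguish all vertices, the first round being the partition by degree.
\end{corollary}

\begin{proof}
The set~\eqref{eq:reach} equals $\mathbb T^N$ exactly when all classes are
singletons, because two equivalent oscillators are either always or never in
phase. In (a),
$H_j-H_l=\delta e^{i\omega_0(t-\tau)}(e^{i\varphi_l}-e^{i\varphi_j})\ne0$ on
$[0,\tau]$. In (b), all clusters are singletons. In (c), the $m$-clusters are the
$\sim_m$-classes, and $\sim_1$ is equality of degrees.
\end{proof}

Two rounds distinguish all vertices for a proportion of the labeled graphs on $N$
vertices that tends to one as $N\to\infty$~\cite{BES}. On these graphs, part (c)
takes full synchrony to any configuration in any time longer than one delay.

\section{Conclusion}
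\label{sec:conc}

We have shown that time delay removes the Watanabe--Strogatz obstruction to
controlling the Kuramoto model without self-coupling. In the
regime~\eqref{eq:regime}, a bounded mean-field feedback approximately realizes
and holds any order-preserving rearrangement of the phases. With unrestricted
inputs, the reachable set of a network satisfying Eq.~\eqref{eq:weak} grows by
one round of color refinement per delay.

These results also locate the limit of the three-body description. By
Theorem~\ref{thm:speed}, its conservation of the cross-ratios is accurate under
bounded inputs for times much shorter than $N/(\epsilon^3\tau^2)$. By
Theorem~\ref{thm:weak}, on that time scale the neglected terms suffice to reshape
the whole population.

The mechanism has clear limits. It rests on the absence of the term $k=j$. If
that term is included, as in Ref.~\onlinecite{YS}, the model has the
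form~\eqref{eq:WS} for every delay. The control time grows linearly with $N$, and
we have not estimated $\epsilon_0$. Our feedback also assumes exactly identical,
noise-free oscillators with known parameters. How much noise and parameter error
it tolerates remains open.

\appendix

\section{Derivation of the averaged equations}
\label{app:ave}

We prove Lemma~\ref{lem:ave}. Substituting Eq.~\eqref{eq:input} into
Eq.~\eqref{eq:xi} gives, for $t\ge0$,
\begin{equation}
\dot\xi=f(y)+(1-b\tau)\lambda M+Q,
\label{eq:split}
\end{equation}
where
\begin{gather*}
M=\Im\bigl(A(\lambda t)e^{-i\xi}\bigr),\qquad
Q=\Im\bigl(Be^{-2i\Omega t}e^{-i\xi}\bigr),\\
B=(1-b\tau)\lambda\overline{A(\lambda t)}
-\epsilon\,\overline{z(t-\tau)}\,e^{i\Omega t}.
\end{gather*}
All oscillators satisfy $\dot\xi=\OO(\epsilon)$, so $B=\OO(\epsilon)$ and
$\dot B=\OO(\epsilon^2)$. By Eq.~\eqref{eq:scales}, we have $\lambda\le\epsilon$
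and $\epsilon/\lambda=\OO(1/\gamma)$, and one of two cases holds:
\begin{itemize}
\item[(S)] $\lambda=\eta\epsilon/3$, so that $\kappa=\OO(\mu)$ and
$\delta\tau=\OO(\gamma)$;
\item[(L)] $\lambda=\gamma/\tau<\eta\epsilon/3$, so that $\mu=\gamma$ and
$\epsilon\le\gamma\mu$.
\end{itemize}
By Eq.~\eqref{eq:osc} and the bound $Q=\OO(\epsilon)$,
\begin{equation}
\int_{t_1}^{t_2}Q\,dt=
\begin{cases}
\OO(\min(\kappa,\epsilon))=\OO(\mu), & 0\le t_2-t_1\le\tau,\\
\OO(\epsilon/\gamma)=\OO(\gamma), & 0\le t_2-t_1\le2/\lambda .
\end{cases}
\label{eq:Q}
\end{equation}

We also use an elementary decay estimate. If a continuous function satisfies
$|F(t)|\le\frac12\sup_{[t-\tau,t]}|F|+F_0$ for $t\ge t_1$, then
\begin{equation}
|F(t)|\le2F_0+2^{-(t-t_1)/\tau}\sup_{[t_1-\tau,t_1]}|F| .
\label{eq:decay}
\end{equation}
Indeed, the suprema $m_k$ of $|F|$ over successive intervals of length $\tau$
satisfy $m_k\le\max(2F_0,\ m_{k-1}/2+F_0)$.

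\emph{Part (i).} For $T\le1$ we have $M=0$. The difference $\Delta$ of two
tracers is constant for $t\le0$ and obeys
$\dot\Delta=f(y_1)-f(y_2)+Q_1-Q_2$ afterwards. Integrating over a delay and using
Eq.~\eqref{eq:Q} gives
\[
\sup|y_1-y_2|\le\tfrac12\sup|y_1-y_2|+\OO(\min(\kappa,\epsilon)),
\]
with suprema over $T\le1$. The total change of $\Delta$ is therefore
$\OO(\delta\min(\kappa,\epsilon)/\lambda)+\OO(\gamma)$. The first term is
$\OO(\kappa)$ in case (S) and $\OO(\epsilon/\gamma)$ in case (L). Both are
$\OO(\gamma)$.

\emph{Part (ii).} Write $(\mathcal IF)(t)=\int_{t-\tau}^tF(s)\,ds$, so that
$y=\mathcal I\dot\xi$. For $t\ge\tau$, Eqs.~\eqref{eq:split} and \eqref{eq:Q}
give $|y(t)|\le\frac12\sup_{[t-\tau,t]}|y|+\OO(\mu)$. Initially
$y=\OO(\kappa)=\OO(\mu/\gamma)$, and one unit of slow time contains at least
$1/\gamma$ delays. By Eq.~\eqref{eq:decay}, $y=\OO(\mu)$ for $T\ge1/3$.
Integrating Eq.~\eqref{eq:split} over part of a delay then gives
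$\xi(t)-\xi(t-s)=\OO(\mu)$ for $T\ge1/2$. Consequently,
\begin{equation}
\mathcal IM=\tau\{M+\OO(\mu)\}\qquad\text{for }T\ge1/2 .
\label{eq:IM}
\end{equation}

Define $\tilde B=B\int_0^\tau e^{2i\Omega s}ds$ in case (S) and $\tilde B=0$ in
case (L). It satisfies the stated bounds. For
$\tilde y=\Im(\tilde Be^{-2i\Omega t}e^{-i\xi})$ we have
\begin{equation}
\mathcal IQ=\tilde y+\OO(\gamma\mu),\qquad b\,\mathcal I\tilde y=\OO(\gamma\mu).
\label{eq:IQ}
\end{equation}
In case (S), this holds because freezing $Be^{-i\xi}$ over a delay costs
$\OO(\kappa^2)$ and $b\tau=\OO(\gamma)$. In case (L), it holds because
$\mathcal IQ=\OO(\epsilon)$.

Put $\mathcal E=y-\mu M-\tilde y$, which is $\OO(\mu)$ for $T\ge1/3$. Applying
$\mathcal I$ to Eq.~\eqref{eq:split} and using Eqs.~\eqref{eq:f}, \eqref{eq:IM}
and \eqref{eq:IQ}, we find for $T\ge1/2$
\[
y=b\,\mathcal Iy+(1-b\tau)\mu M+\tilde y+\OO(\gamma\mu),\qquad
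b\,\mathcal Iy=b\,\mathcal I\mathcal E+b\tau\mu M+\OO(\gamma\mu).
\]
Thus $\mathcal E=b\,\mathcal I\mathcal E+\OO(\gamma\mu)$, and
Eq.~\eqref{eq:decay} gives $\mathcal E=\OO(\gamma\mu)$ for $T\ge1$. This is
Eq.~\eqref{eq:y}.

\emph{Part (iii).} Since $\delta\mu\le\lambda$, part (ii) gives
$f(y)=b\tau\lambda M+b\tilde y+\OO(\gamma\lambda)$. Hence
\[
\dot\xi=\lambda M+b\tilde y+Q+\OO(\gamma\lambda).
\]
By Eqs.~\eqref{eq:osc} and \eqref{eq:Q}, the integral of the last three terms
over any interval of length at most $2/\lambda$ is $\OO(\gamma)$. Gronwall's
inequality in the slow time completes the proof. \qed

\section{Controllability in prescribed fields}
\label{app:lie}

We prove Lemma~\ref{lem:lie} by the saturation method of Jurdjevic and
Kupka~\cite{JK}. Recurrence and Lie brackets were used in a similar way for
distinct constant frequencies in Ref.~\onlinecite{LDR}. By setting $u=0$ on a
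final part of the interval, we may assume that the pairs $(\nu_j,\zeta_j)$ are
distinct throughout.

In the coordinate $x=\tan(\tilde\theta/2)$, the vector fields $1$, $x^2$ and $x$
correspond to the matrices
\[
\sE=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad
\sF=\begin{pmatrix}0&0\\-1&0\end{pmatrix},\quad
\sD=\frac12\begin{pmatrix}1&0\\0&-1\end{pmatrix},
\]
with $[\sD,\sE]=\sE$, $[\sD,\sF]=-\sF$ and $[\sE,\sF]=-2\sD$. For
$a\in\mathbb R^n$ and $X\in\mathfrak{sl}_2$, write $aX=(a_1X,\dots,a_nX)$, and
identify $X$ with $(X,\dots,X)$. The flow map $P\in G^n$ of
Eq.~\eqref{eq:frozen} satisfies
\[
\dot P=\bigl(X_0(t)+\epsilon u\,\sD\bigr)P,\qquad
X_0=\tfrac12\nu(\sE+\sF)+\zeta\sD .
\]

\subsection{Approximate controllability}

For $t\in[t_*,t_f)$, let $\Gamma_t$ be the set of $g\in G^n$ such that, for every
$t'>t$, $g$ is a limit of flow maps over closed subintervals of $(t,t')$. This is
a closed semigroup. To approximate $gg'$, we first choose an interval for $g$,
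then an earlier one for $g'$, and put $u=0$ in the arbitrarily short gap between
them.

By the Lie product formula,
$\mathfrak c_t=\{X:e^{sX}\in\Gamma_t\text{ for all }s\ge0\}$ is a closed convex
cone. By the commutator formula,
$\mathfrak e_t=\mathfrak c_t\cap(-\mathfrak c_t)$ is a Lie algebra. Short strong
inputs of either sign show that $\sD\in\mathfrak e_t$.

We claim that if $k$ and $k^{-1}$ belong to $\Gamma_{t'}$ for every $t'$, then
the $\sE$-component and the $\sF$-component of $\Ad_kX_0(t)$ belong to
$\mathfrak c_t$. Fix $s>0$, and for small $\sigma>0$ put
$k_\sigma=e^{\pm\sD\log(1/\sigma)}k$. We apply $k_\sigma^{-1}$ just after $t$,
wait with $u=0$ until $t+s\sigma$, and then apply $k_\sigma$. For each $\sigma$,
the first and last steps can be made arbitrarily short and accurate. The result
approximates
\[
k_\sigma\exp\bigl(s\sigma X_0(t)+o(\sigma)\bigr)k_\sigma^{-1}
=\exp\bigl(s\sigma\Ad_{k_\sigma}X_0(t)+o(1)\bigr),
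\]
where we used $\|\Ad_{k_\sigma}\|=\OO(1/\sigma)$. As $\sigma\to0$, the element
$\sigma\Ad_{k_\sigma}X_0(t)$ tends to the $\sE$- or the $\sF$-component of
$\Ad_kX_0(t)$, according to the sign. This proves the claim.

Taking $k=1$ gives $\nu\sE,\nu\sF\in\mathfrak c_t$. The element $\nu(\sE+\sF)$
generates a one-parameter group of rotations, whose positive half is dense in it.
It therefore belongs to $\mathfrak e_t$, and then so do $\nu\sE$ and $\nu\sF$.
Brackets give $\nu^2\sD$, and then $\nu^{2l+1}\sE$ and $\nu^{2l+1}\sF$ for all
$l\ge0$. Since all $\nu_j$ are positive, some odd polynomial equals $1$ at each
of them. Thus $\sE,\sF\in\mathfrak e_t$, and every $\Gamma_t$ contains the
diagonal copy of $G$.

We next take for $k$ the common rotations by $\pm\pi/2$. They send $X_0$ to the
two elements $\frac12\nu(\sE+\sF)\pm\frac12\zeta(\sE-\sF)$. The claim gives
$(\nu\pm\zeta)\sE\in\mathfrak c_t$, so $\zeta\sE\in\mathfrak e_t$.

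The vectors $a$ with $a\,\mathfrak{sl}_2\subset\mathfrak e_t$ form an algebra
under the componentwise product, because
$[\mathfrak{sl}_2,\mathfrak{sl}_2]=\mathfrak{sl}_2$. This algebra contains $1$
and, by bracketing with the diagonal, $\nu(t)$ and $\zeta(t)$. It separates the
indices and so equals $\mathbb R^n$. Hence $\Gamma_t=G^n$, and the flow maps over
any subinterval are dense in $G^n$.

\subsection{Exact controllability}

The conjugates of $\sD$ span an ideal that has a nonzero projection to every
factor, so they span the Lie algebra of $G^n$. Choose $g_1,\dots,g_{3n}$ such
that the elements $\Ad_{g_l^{-1}}\sD$ form a basis, and fix $t_1\in(t_*,t_f)$. By
density, some input on $[t_*,t_1]$ makes $P(t)$ pass so close to each $g_l$ that
the elements $\Ad_{P(t)^{-1}}\sD$ still span. The derivative of $P(t_1)$ in the
direction of a perturbation $\tilde u$ of this input is
\[
\epsilon P(t_1)\int_{t_*}^{t_1}\tilde u(t)\,\Ad_{P(t)^{-1}}\sD\,dt ,
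\]
and is therefore surjective on piecewise constant perturbations. The flow maps
over $[t_*,t_1]$ thus contain a nonempty open set $\mathcal U$. For any
$g\in G^n$, the open set $g\,\mathcal U^{-1}$ contains a flow map over
$[t_1,t_f]$. Concatenating the two corresponding inputs produces exactly $g$.
\qed

\end{document}
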